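# Staying Near a Warm Start: Infeasible Interior-Point Algorithms for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Billups and Ferris showed that the infeasible interior-point algorithms of Zhang and Wright drive the gap and the residual to zero from every strictly positive starting point. We ask how far from that point the iterates travel. For those two algorithms the distance can be infinite, even from starts arbitrarily close to a solution. We show that, for every solvable monotone linear complementarity problem, the weighted infeasible path through any positive start stays within a constant multiple of the distance from the start to the solution set. The constant depends only on the coefficient matrices, and we determine it up to a factor of four and an additive constant. A linearly convergent algorithm obeys a bound of the same kind. We then apply this algorithm, with a particular warm start and early termination, to the unregularized Newton subproblems of a smooth monotone nonlinear complementarity problem. Under a local error bound, the outer iteration converges locally with Q-order up to 3/2 using one run per subproblem, and Q-quadratically using restarts. No constraint qualification, uniqueness or strict complementarity is assumed, and the subproblems may be infeasible.

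## 1 Introduction

A warm start serves two purposes. It can save iterations, and it can decide which solution is returned when there are many. The second purpose matters in sequential quadratic programming (SQP). A subproblem describes the nonlinear problem only near the current point, so a solver that returns a distant solution of the subproblem can destroy fast convergence.

Infeasible interior-point methods are natural candidates for warm starts, since they need only a strictly positive initial point. With SQP in mind, Billups and Ferris [BF93] proved that the convergence theorems of Zhang [Zha94] and Wright [Wri94] hold from every such point. Later work on warm starts has concentrated on iteration counts; see, for example, [YW02, GG03, SAY13]. Another line of work identifies the limits of infeasible paths as shifted analytic centers [MTY95, MT96], studies the analyticity of these paths [SW99], and proves convergence of the iterates that follow them [BP97].

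The estimates behind these results, such as [BF93, Lemma 2.5], control the size of the iterates. We know of none that compares the distance travelled from an arbitrary start with the distance to the nearest solution. The first aim of this paper is to make that comparison for monotone linear complementarity problems. No bound holds for the algorithms of Zhang and Wright. A bound does hold if every complementarity product is reduced in the same proportion as the residual. It needs neither a centered start, a strictly feasible point nor strict complementarity. Its constant is independent of the right-hand side and is essentially best possible for every monotone pair of coefficient matrices. If a bound on the error of the warm start is known, a suitable perturbation of the start also removes the dependence on the matrices from the bound on $x$.

Our second aim is to use this property in SQP, or more generally in Newton's method for complementarity problems [Jos79]. When solutions are not isolated, fast local convergence is usually recovered by adding a stabilizing or proximal term to the subproblem [Wri98, Fis02, DYF02]. For monotone problems a local error bound then suffices. The results we know for unchanged subproblems need more. Wright [Wri02] uses a constraint qualification and second-order conditions. Izmailov and Solodov [IS10], who truncate an interior-point solver, use conditions that make the primal-dual solution locally unique. The direct interior-point method of Ralph and Wright [RW00] allows dependent constraints but assumes strict complementarity. We show that, for smooth monotone problems, a local error bound suffices with unchanged subproblems, because the warm start supplies the stabilization.

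Several of our tools are borrowed. The constant in Section 2 is an analogue of the scaled projection bound of Stewart [Ste89] and Todd [Tod90]. We estimate it by conformal decomposition, as in the proximity theorems of [CGST86, ENV22]. Our algorithm combines the largest-step rule [Gon97, BP97] with a weighted neighborhood of the kind used in target following [JRTV96]. The weights used in Section 4 resemble those of second-order homogeneous proximal kernels [ATB99], and the final induction there follows [Fis02].

Section 2 proves the distance bound for the path and shows that it is sharp. Section 3 presents the algorithm. Section 4 treats nonlinear problems, and Section 5 collects the conclusions.

Throughout, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean, $e$ is the vector of ones, and $x_+=\max(x,0)$. Products, quotients, square roots, absolute values, maxima and minima of vectors are taken componentwise. Thus $xy$ is a vector and $x^\top y$ is a scalar. A pair $p=(x,y)$ is regarded as a vector in $\mathbb R^{2n}$, and the two halves of any $d\in\mathbb R^{2n}$ are written $d_x$ and $d_y$. Iteration counters are superscripts on vectors and subscripts on scalars.

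## 2 The Infeasible Path of the Horizontal Linear Complementarity Problem

Given $M,N\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, we consider the problem

$$\text{(HLCP)}\qquad \text{find } (x,y)\ge 0 \text{ such that } Mx+Ny=h,\quad x^\top y=0 .$$

Its solution set is denoted by $\mathcal S$. Fix a starting point $p^0=(x^0,y^0)>0$, and define

$$
\begin{aligned}
w&:=x^0y^0,\qquad r^0:=Mx^0+Ny^0-h,\\
\mathcal V&:=\{d\in\mathbb R^{2n}: Md_x+Nd_y=0\},\\
\mathcal A_\nu&:=\{(x,y): Mx+Ny-h=\nu r^0\},\qquad 0\le\nu\le1 .
\end{aligned}
$$

**Assumption 2.1** *The problem is monotone, that is, $d_x^\top d_y\ge0$ for all $d\in\mathcal V$.*

**Assumption 2.2** $\mathcal S\neq\emptyset$.

Under these assumptions, the algorithms of Zhang and Wright reduce the merit function $\phi(x,y)=x^\top y+\|Mx+Ny-h\|$ to zero Q-linearly [BF93, Theorems 2.8 and 3.6]. Their iterates can nevertheless leave a good starting point far behind.

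**Example 2.3** Let $n=2$, with equations $y_1=0$ and $y_2=x_2$. For $0<\epsilon\le1$, the start $x^0=(1,\epsilon)$, $y^0=(\epsilon^2,\epsilon)$ is perfectly centered and lies within $2\epsilon$ of $\mathcal S$. Let $\alpha_k$, $\sigma_k$ and $\mu_k$ be the steplength, centering parameter and mean product in either algorithm. Then

$$y_1^k=\epsilon^2\prod_{j<k}(1-\alpha_j),\qquad y_2^k=x_2^k,\qquad 2x_2^k\,\Delta x_2^k=\sigma_k\mu_k-(x_2^k)^2 .$$

Hence $x_2^{k+1}\ge(1-\alpha_k/2)x_2^k$. Since $x_2^k$ tends to zero geometrically, $\alpha_k$ does not tend to zero. Both algorithms maintain $x_1^ky_1^k\ge\gamma\mu_k\ge\gamma(x_2^k)^2/2$ for a fixed $\gamma>0$. Therefore

$$x_1^k\ \ge\ \frac\gamma2\prod_{j<k}\frac{(1-\alpha_j/2)^2}{1-\alpha_j}\ \ge\ \frac\gamma2\prod_{j<k}\Big(1+\frac{\alpha_j^2}{4}\Big)\ \longrightarrow\ \infty .$$

In this example the products decrease more slowly than the residual. We therefore consider the path on which they decrease together:

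$$p(\nu)\in\mathcal A_\nu,\qquad p(\nu)>0,\qquad x(\nu)y(\nu)=\nu w,\qquad 0<\nu\le1. \tag{1}$$

A monotone problem with a strictly feasible point has exactly one such point with any prescribed positive products; see [KMNY91, MT96]. For $p^*\in\mathcal S$, the set $\mathcal A_\nu$ contains the positive point $\nu p^0+(1-\nu)p^*$. So (1) defines $p(\nu)$ uniquely, and $p(1)=p^0$.

We now introduce the constant that governs this path. For $d\in\mathbb R^{2n}$, let

$$I(d):=\{i:(d_x)_i(d_y)_i\ge0\}.$$

For an index set $I$, let $d_I$ consist of the entries $(d_x)_i$ and $(d_y)_i$ with $i\in I$. Define $\chi=\chi(M,N)$ to be the least constant such that

$$\|d\|\le\chi\,\|d_{I(d)}\|\qquad\text{for all } d\in\mathcal V. \tag{2}$$

An *elementary vector* of $\mathcal V$ is a nonzero vector of minimal support. Up to scaling there are finitely many. Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector.

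**Lemma 2.4** *Under Assumption 2.1, $\chi\le2n\kappa<\infty$.*

**Proof** Let $0\ne d\in\mathcal V$ and $I=I(d)$. By [Roc69], $d$ is a sum of elementary vectors $g$ that conform to $d$. This means that each nonzero entry of $g$ has the same strict sign as the corresponding entry of $d$.

We claim that $g_I\ne0$ for each such $g$. Suppose $g_I=0$. Then conformity gives $g_x^\top g_y\le0$, so $g_x^\top g_y=0$. A positive semidefinite quadratic form that vanishes at $g$ has $g$ in its kernel, and hence

$$g_x^\top d_y+g_y^\top d_x=0 .$$

But $(d_x)_i(d_y)_i<0$ outside $I$, so every nonzero entry of $g$ contributes a negative term to this sum. This contradiction proves the claim.

It follows that $\|g\|_\infty\le\kappa\|g_I\|_1$. Conforming vectors add without cancellation, so $\|d\|_\infty\le\kappa\|d_I\|_1$. Passing to Euclidean norms gives the result. □

For a linear program with a totally unimodular matrix $A$, we have $\mathcal V=\ker A\times\operatorname{range}A^\top$ and $\kappa=1$, so $\chi\le2n$.

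The next lemma is used in all of our estimates. Fix $p^*=(x^*,y^*)\ge0$ with $x^*y^*=0$. It need not solve (HLCP). At index $i$, call $x_i$ the *major* variable if $y_i^*=0$, and call $y_i$ the major variable otherwise. The other variable is *minor*. For a point $p$, let $s$ and $t$ be the vectors of its major and minor variables. Thus $st=xy$ and $t^*=0$. We split any $d\in\mathbb R^{2n}$ into $d_s$ and $d_t$ in the same way.

For $p>0$ and $\nu\in(0,1]$, put

$$v:=p-\nu p^0-(1-\nu)p^*,$$

$$a:=\nu e+(1-\nu)\frac{s^*}{s^0},\qquad b:=\frac{xy}{\nu w},\qquad u:=\frac{s}{s^0},\qquad u':=\frac{ab}{u}.$$

Note that $a\ge\nu e$, and that $b=e$ on the path.

**Lemma 2.5** *With this notation,*

$$\frac{v_s}{s^0}=u-a,\qquad \frac{v_t}{t^0}=\nu\,\frac{b-u}{u}=\frac{\nu}{a}\,(u'-a), \tag{3}$$

$$v_xv_y=\nu w\,\frac{(u-a)(b-u)}{u}=\nu w\Big[(\sqrt a-\sqrt b)^2-(\sqrt u-\sqrt{u'})^2\Big]. \tag{4}$$

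**Proof** From $st=\nu b\,s^0t^0$ we get $t/t^0=\nu b/u=\nu u'/a$, which gives (3). Multiplying the two formulas in (3) gives the first equality in (4). The second holds because $(u-a)(b-u)/u=a+b-u-u'$ and $uu'=ab$. □

**Theorem 2.6** *Let Assumptions 2.1–2.2 hold, and let $p^0>0$ be arbitrary. For $\nu\in(0,1]$, every positive $p\in\mathcal A_\nu$ satisfies*

$$\|p-p^0\|\le(\chi+1)\operatorname{dist}(p^0,\mathcal S)+\chi\,\|b-e\|_\infty\|p^0\|. \tag{5}$$

*In particular, $\|p(\nu)-p^0\|\le(\chi+1)\operatorname{dist}(p^0,\mathcal S)$ for all $\nu\in(0,1]$.*

**Proof** Let $p^*$ be a solution nearest to $p^0$. Then $v\in\mathcal V$. Take $i\in I(v)$. By (4), $u_i$ lies between $a_i$ and $b_i$. Hence

$$|(v_s)_i|\le s_i^0|a_i-b_i|\le|s_i^0-s_i^*|+|b_i-1|\,s_i^0 .$$

Also $u_i\ge\min(a_i,b_i)$ and $a_i\ge\nu$, so $t_i/t_i^0=\nu b_i/u_i\le\max(b_i,\nu)$. Since $t_i^*=0$,

$$|(v_t)_i|=|t_i-\nu t_i^0|\le\max(b_i,\nu)\,t_i^0\le|t_i^0-t_i^*|+|b_i-1|\,t_i^0 .$$

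Thus $\|v_{I(v)}\|\le\|p^0-p^*\|+\|b-e\|_\infty\|p^0\|$. Now apply (2), and use $p-p^0=v-(1-\nu)(p^0-p^*)$. □

For every choice of $M$ and $N$, the constant is of the right size.

**Theorem 2.7** *Let $M,N$ satisfy Assumption 2.1. Let $C^*$ be the supremum of $\|p(\nu)-p^0\|/\operatorname{dist}(p^0,\mathcal S)$ over all $h$ with $\mathcal S\ne\emptyset$, all $p^0>0$ and all $\nu\in(0,1]$. Then*

$$\frac{\chi-3}{4}\le C^*\le\chi+1 .$$

**Proof** Only the lower bound remains to be shown. Take $0\ne d\in\mathcal V$ and $\epsilon>0$. We construct $p^0>0$, $p>0$ and a complementary $p^*\ge0$ such that

$$p=\tfrac14p^0+\tfrac34p^*+d,\qquad xy=\tfrac14x^0y^0. \tag{6}$$

These conditions separate by index. Write $(c,c')=((d_x)_i,(d_y)_i)$. Up to exchanging the roles of $x_i$ and $y_i$, there are four cases. In each we set $y_i^*=0$.

| Case | $x_i^0$ | $y_i^0$ | $x_i^*$ | $(x_i,y_i)$ |
|---|---|---|---|---|
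| $c<0<c'$ | $\epsilon-c$ | $-4\epsilon c'/c$ | $\epsilon-c$ | $(\epsilon,\ c'-\epsilon c'/c)$ |
| $c,c'>0$ | $4c$ | $4c'$ | $0$ | $(2c,\ 2c')$ |
| $c>0=c'$ | $4c/3$ | $\epsilon$ | $0$ | $(4c/3,\ \epsilon/4)$ |
| $c,c'\le0$ | $\epsilon^2/(\epsilon-c')$ | $4(\epsilon-c')$ | $(4\epsilon-4c-x_i^0)/3$ | $(\epsilon,\ \epsilon)$ |

Substitution verifies (6). In the last row $x_i^0\le\epsilon$, so $x_i^*>0$.

Put $h=Mx^*+Ny^*$. Then $p^*\in\mathcal S$ and $p=p(1/4)$. The table shows that $\|p^0-p^*\|\le4\|d_{I(d)}\|+O(\epsilon)$. Moreover,

$$C^*\ge\frac{\|p-p^0\|}{\|p^0-p^*\|}\ge\frac{\|d\|}{\|p^0-p^*\|}-\frac34 .$$

Let $\epsilon\to0$ and take the supremum over $d$. □

## 3 An Algorithm That Stays Near Its Starting Point

Choose $\theta$ with $0<\theta\le\min_i\sqrt{w_i}$, and define

$$\|\xi\|_w:=\frac1\theta\Big(\sum_iw_i\xi_i^2\Big)^{1/2}.$$

This norm satisfies $\|\xi\|_\infty\le\|\xi\|_w$ and $\|\xi\zeta\|_w\le\|\xi\|_w\|\zeta\|_w$. For $\beta\in(0,1/4]$, we use the neighborhoods

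$$\mathcal N(\nu):=\Big\{p\in\mathcal A_\nu:\ p>0,\ \Big\|\frac{xy}{\nu w}-e\Big\|_w\le\beta\Big\}.$$

Every positive starting point belongs to its own $\mathcal N(1)$.

**Algorithm 1 – Weighted Largest-Step Algorithm**

Given $p^0>0$, $\theta$ and $\beta$, set $\nu_0=1$. For $k=0,1,2,\dots$, do

1. For $\alpha\in[0,1/2]$, let $\Delta(\alpha)$ solve
$$M\Delta_x+N\Delta_y=-\alpha\nu_kr^0,\qquad y^k\Delta_x+x^k\Delta_y=(1-\alpha)\nu_kw-x^ky^k. \tag{7}$$
2. Let $\alpha_k$ be the largest $\alpha\in[0,1/2]$ with $p^k+\Delta(\alpha)\in\mathcal N((1-\alpha)\nu_k)$. Set $p^{k+1}=p^k+\Delta(\alpha_k)$ and $\nu_{k+1}=(1-\alpha_k)\nu_k$.

The matrix in (7) is the one used by Zhang and Wright. Since $\Delta(\alpha)$ is affine in $\alpha$, an iteration needs one factorization. The admissible values of $\alpha$ form a closed set, because the norm inequality keeps the products away from zero.

For use in Section 4, we analyze the algorithm relative to an approximate solution. Let $p^*\ge0$ be complementary, and let $f\in\mathbb R^n$ be such that $\hat p:=(x^*,y^*+f)\in\mathcal A_0$. We keep the notation of Lemma 2.5 and put

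$$\Lambda:=1+\Big\|\frac{s^*}{s^0}-e\Big\|_w .$$

The next two lemmas do not use Assumption 2.2. They require instead that

$$\|f/y^0\|_w\le\nu/4. \tag{8}$$

**Lemma 3.1** *Let Assumption 2.1 and (8) hold, and let $p\in\mathcal N(\nu)$. Then $m:=\max(|v_x|/x^0,\ |v_y|/y^0)$ satisfies $\|m\|_w\le10\Lambda^2$.*

**Proof** We have $\|a-e\|_w\le\Lambda-1$ and $\|b-e\|_w\le1/4$. Since $|\sqrt a-e|\le|a-e|$, and likewise for $b$, it follows that

$$\|a-b\|_w\le\Lambda,\qquad\|\sqrt a-\sqrt b\|_w\le\Lambda,\qquad a\le\Lambda e .$$

The vector $p-\nu p^0-(1-\nu)\hat p=(v_x,\ v_y-(1-\nu)f)$ lies in $\mathcal V$. By monotonicity, the Cauchy–Schwarz inequality and (8),

$$v_x^\top v_y\ge-\sum_iw_i\frac{|f_i|}{y_i^0}\,m_i\ge-\frac{\nu\theta^2}{4}\|m\|_w .$$

Let $g:=|\sqrt u-\sqrt{u'}|$. Summing (4) over the indices gives

$$\|g\|_w^2\le\Lambda^2+\tfrac14\|m\|_w. \tag{9}$$

By (3) and $a\ge\nu e$, we have $m\le\max(|u-a|,|u'-a|)$. Componentwise, the vector $c:=\sqrt{ab}=\sqrt{uu'}$ lies between $a$ and $b$, and also between $u$ and $u'$. The first fact gives $|c-a|\le|a-b|$ and $c\le2\Lambda e$. The second gives

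$$|u-c|=|\sqrt u-\sqrt c|\,(\sqrt u+\sqrt c)\le g\,(2\sqrt c+g),$$

and the same bound for $|u'-c|$. Hence

$$\|m\|_w\le\Lambda+2\sqrt{2\Lambda}\,\|g\|_w+\|g\|_w^2\le3\Lambda+2\|g\|_w^2 .$$

By (9), the right side is at most $5\Lambda^2+\frac12\|m\|_w$. □

**Lemma 3.2** *Let Assumption 2.1 hold, let $p^k\in\mathcal N(\nu_k)$, and let (8) hold with $\nu=\nu_k$. Then (7) has a unique solution, and*

$$\alpha_k\ge\frac{\sqrt\beta}{200\Lambda^3}.$$

**Proof** We drop the index $k$. Note that $\frac34e\le b\le\frac54e$. For $d\in\mathcal V$, monotonicity says that $\sum_iw_ib_i(d_s/s)_i(d_t/t)_i\ge0$. Since $\sqrt{5/3}<1.3$, this implies

$$\Big(\Big\|\frac{d_s}s\Big\|_w^2+\Big\|\frac{d_t}t\Big\|_w^2\Big)^{1/2}\le1.3\,\Big\|\frac{d_s}s+\frac{d_t}t\Big\|_w. \tag{10}$$

In particular, the square system (7) has a trivial kernel.

Let $0\le\alpha\le\sqrt\beta/(200\Lambda^3)$, and put $\xi:=\Delta_s/s$ and $\zeta:=\Delta_t/t+\alpha e$. The second equation in (7) gives

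$$\xi+\zeta=(1-\alpha)\frac{e-b}{b},\qquad\text{so}\qquad\|\xi+\zeta\|_w\le\tfrac43\beta .$$

The first equation gives $d:=\Delta+\alpha\nu(p^0-\hat p)\in\mathcal V$. Using $st=xy=\nu bw$, we find that $(d_s/s,\ d_t/t)$ is obtained from $(\xi,\zeta)$ by adding three terms:

$$\frac\alpha b\,\frac t{t^0}\Big(e-\frac{s^*}{s^0}\Big),\qquad\frac\alpha b\,(u-b),\qquad-\frac\alpha b\,\frac x{x^0}\,\frac f{y^0}.$$

The first is added to the major entries, the second to the minor entries, and the third to the $y$ entries.

By Lemma 3.1, $t/t^0\le\nu e+m$ and $u\le a+m$ are both at most $11\Lambda^2e$. Hence so is $x/x^0$. Also $\|u-b\|_w\le11\Lambda^2$. The norms of the three terms therefore add up to at most

$$\tfrac43\,\alpha\cdot11\Lambda^2\big((\Lambda-1)+1+\tfrac14\big)\le19\alpha\Lambda^3 .$$

By (10),

$$R:=(\|\xi\|_w^2+\|\zeta\|_w^2)^{1/2}\le1.3\big(\tfrac43\beta+19\alpha\Lambda^3\big)+19\alpha\Lambda^3\le1.75\beta+44\alpha\Lambda^3 .$$

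Thus $R+\alpha\le1.1\sqrt\beta<1$, so $p+\Delta>0$. By (7), the new point lies in $\mathcal A_{(1-\alpha)\nu}$ and its products are $(1-\alpha)\nu w+\Delta_x\Delta_y$. Their relative error satisfies

$$\Big\|\frac{b\,\xi\,(\zeta-\alpha e)}{1-\alpha}\Big\|_w\le\frac{5}{4(1-\alpha)}\Big(\frac{R^2}2+\alpha R\Big)\le\frac{5(R+\alpha)^2}{8(1-\alpha)}\le\beta. \tag{11}$$

Hence $\alpha$ is admissible in Step 2. □

**Theorem 3.3** *Let Assumptions 2.1–2.2 hold, let $p^0>0$ be arbitrary, and compute $\Lambda$ from any $p^*\in\mathcal S$. Then Algorithm 1 satisfies*

$$\nu_{k+1}\le\Big(1-\frac{\sqrt\beta}{200\Lambda^3}\Big)\nu_k,\qquad\phi(p^k)\le\tfrac54\,\nu_k\,\phi(p^0).$$

*If in addition $\beta\le\|\min(x^0,y^0)\|/\|p^0\|$, then*

$$\|p^k-p^0\|\le(2\chi+1)\operatorname{dist}(p^0,\mathcal S)\qquad\text{for all }k. \tag{12}$$

**Proof** The first inequality is Lemma 3.2 with $f=0$. The second follows from $p^k\in\mathcal N(\nu_k)$. Every solution has a zero in each pair, so $\|\min(x^0,y^0)\|\le\operatorname{dist}(p^0,\mathcal S)$. Now (12) follows from (5). □

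A small $\beta$ is unnecessary if (12) is wanted only for the final point. The estimates leading to (11) show that a step with $\alpha=0$ reduces an error $\|b-e\|_w=\beta'\le1/4$ to at most $2\beta'^2$. One can therefore run with $\beta=1/4$ and finish with quadratically convergent centering steps. The theorem also covers monotone box-constrained problems, through the reformulation in [BF93, Section 4].

By Theorem 2.7, a bound valid for all starts must depend on $M$ and $N$. In a warm start, however, we choose how to move the old solution $(\bar x,\bar y)\ge0$ into the interior. Given $\theta>0$ and $\tau\in(0,1]$, take

$$x^0=\bar x+\theta e,\qquad y^0=\bar y+\theta e+\tau\bar x. \tag{13}$$

Then $y^0\ge\tau x^0$ and $w\ge\theta^2e$. We use this same $\theta$ in Algorithm 1.

**Lemma 3.4** *Let Assumption 2.1 hold, let $p^0$ be given by (13), and suppose that $\|(\bar x,\bar y)-p^*\|_\infty\le K\theta$. Then*

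1. *$t^0\le(K+1)s^0$, $\ |s^0-s^*|\le2(K+1)\theta e$, and $\Lambda\le3\sqrt n\,(K+1)^{3/2}$;*
2. *if $\|f\|\le\sqrt\tau\,\nu\theta/4$, then (8) holds, and every $p\in\mathcal N(\nu)$ satisfies $\|x-\bar x\|\le91\,n(K+1)^3\theta/\sqrt\tau$.*

**Proof** If $x_i$ is major, then $\bar y_i\le K\theta$. So $y_i^0\le(K+1)x_i^0$ and $|x_i^0-x_i^*|\le(K+1)\theta$. If $y_i$ is major, then $\bar x_i\le K\theta$. So $x_i^0\le(K+1)y_i^0$ and $|y_i^0-y_i^*|\le(2K+1)\theta$. Consequently

$$\theta^2(\Lambda-1)^2=\sum_i\frac{t_i^0}{s_i^0}(s_i^0-s_i^*)^2\le4n(K+1)^3\theta^2,$$

which proves Statement 1.

From $y^0\ge\tau x^0$ we get $\|f/y^0\|_w\le\|f\|/(\theta\sqrt\tau)$ and $\|v_x\|\le\theta\|m\|_w/\sqrt\tau$. The first inequality gives (8). The second, with Lemma 3.1, gives $\|v_x\|\le90n(K+1)^3\theta/\sqrt\tau$. Finally, $\|\nu x^0+(1-\nu)x^*-\bar x\|\le\sqrt n(K+1)\theta$. □

**Theorem 3.5** *Let Assumption 2.1 hold, and let $(\bar x,\bar y)\ge0$ be within $\theta$ of a solution in the maximum norm. Start Algorithm 1 from (13) with $\beta=1/4$. Then*

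$$\|x^k-\bar x\|\le728\,n\theta/\sqrt\tau\qquad\text{for all }k,$$

*and, for $\epsilon\in(0,1/2]$, we have $\nu_k\le\epsilon$ after $O(n^{3/2}\log(1/\epsilon))$ iterations. The implied constant is absolute.*

**Proof** Apply Lemmas 3.2 and 3.4 with $f=0$ and $K=1$. □

These bounds involve neither $M$, $N$, $h$ nor the spread of the initial products. The next example shows the purpose of the term $\tau\bar x$.

**Example 3.6** Consider the monotone equations $x_2=\theta(x_1-1)$ and $y_1+\theta y_2=0$. Let $(\bar x,\bar y)$ be the solution $\bar x=(1,0)$, $\bar y=0$, and use (13) with $\tau=0$. Along the path (1), the second equation becomes

$$\frac{1+\theta}{x_1}+\frac{\theta^2}{x_2}=1+\theta .$$

Any limit as $\nu\to0$ therefore has $x=(1+c,\theta c)$, where $c>0$ and $(1+\theta)c^2=\theta(1+c)$. For small $\theta$, the path moves a distance of order $\sqrt\theta$ rather than $\theta$.

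## 4 Sequential Linearization for the Nonlinear Complementarity Problem

We next consider the problem

$$\text{(NCP)}\qquad\text{find } z\ge0\text{ such that }F(z)\ge0,\quad z^\top F(z)=0 .$$

Let $\mathcal Z$ be its solution set, and let $\rho_F(z):=\|\min(z,F(z))\|$. Fix $\bar z\in\mathcal Z$, and let $\mathcal B$ be the intersection of $\mathbb R^n_+$ with a closed ball about $\bar z$.

**Assumption 4.1** *On $\mathcal B$, the Jacobian $F'$ exists, is Lipschitz continuous, and is positive semidefinite.*

**Assumption 4.2** *There is an $\ell$ such that $\operatorname{dist}(z,\mathcal Z)\le\ell\,\rho_F(z)$ for all $z\in\mathcal B$.*

The Newton subproblem at $\hat z\in\mathcal B$ is

$$y=G(x):=F(\hat z)+F'(\hat z)(x-\hat z),\qquad(x,y)\ge0,\qquad x^\top y=0. \tag{14}$$

It is an instance of (HLCP) satisfying Assumption 2.1. We write $\rho_G(x):=\|\min(x,G(x))\|$. If (NCP) is the Karush–Kuhn–Tucker system of a convex program, then (14) is the corresponding system of the SQP subproblem with the exact Hessian.

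Under our assumptions, (14) need not have a solution.

**Example 4.3** Let $F=\nabla\psi$, where $\psi(z)=(1-z_1)^2/(2-z_2)$, and let $\bar z=(1,1)$. Near $\bar z$ the function $\psi$ is convex, the solutions are the points with $z_1=1$, and both assumptions hold. For $\hat z$ near $\bar z$ with $\hat z_1<1$, put $d=(1-\hat z_1,\ 2-\hat z_2)>0$. Then $d^\top F'(\hat z)=0$, so $d^\top G(x)=-\psi(\hat z)<0$ for every $x$. Thus (14) is infeasible.

Algorithm 1 can still be applied to (14) if it is stopped in time. Fix $\tau\in(0,1]$. Given $z\ge0$ with $\theta:=\rho_G(z)>0$ and a tolerance $\eta\in(0,1)$, a *run from $z$* proceeds as follows. Form the start (13) from $(\bar x,\bar y)=(z,G(z)_+)$, and apply Algorithm 1 to (14) with $\beta=1/4$. Return $x^k$ for the first $k$ with $\nu_k\le\eta$.

In the two algorithms below, $\rho_j:=\rho_F(z^j)$, and the iteration stops if $\rho_j=0$.

**Algorithm 2 – One Run per Subproblem**

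Given $z^0\ge0$, $\omega>0$ and $\lambda\in(0,1]$, for $j=0,1,2,\dots$, do

1. Form (14) at $\hat z=z^j$.
2. Let $z^{j+1}$ be the result of a run from $z^j$ with tolerance $\eta=\omega\rho_j^\lambda$.

**Algorithm 3 – Restarted Runs**

Given $z^0\ge0$ and $\eta\in(0,1)$, for $j=0,1,2,\dots$, do

1. Form (14) at $\hat z=z^j$, and set $z=z^j$.
2. While $\rho_G(z)>\rho_j^2/\eta^2$, replace $z$ by the result of a run from $z$ with tolerance $\eta$.
3. Set $z^{j+1}=z$.

**Lemma 4.4** *Under Assumptions 4.1–4.2, there are a constant $C\ge1$ and a neighborhood $\mathcal U$ of $\bar z$ in $\mathcal B$ with the following property. Let $\hat z,z\in\mathcal U$, $\theta=\rho_G(z)>0$ and $\eta\in(0,1)$ satisfy*

$$C\big(\|z-\hat z\|^2+\theta^2\big)\le\eta\theta. \tag{15}$$

*Then the run from $z$ takes at most $C(1+\log(1/\eta))$ iterations and returns a point $x>0$ with*

$$\|x-z\|\le C\theta,\qquad\rho_G(x)\le C\sqrt\eta\,\theta .$$

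*If $\bar z+F(\bar z)>0$, then $\rho_G(x)\le C\eta\theta$.*

**Proof** The constants implied by $O(\cdot)$ in this proof depend only on $F$, $\mathcal B$, $\ell$, $n$ and $\tau$. They do not depend on $C$.

On $\mathcal B$ we have $G(z')-F(z')=O(\|z'-\hat z\|^2)$. By (15), $\|z-\hat z\|^2\le\theta$, so $\rho_F(z)=O(\theta)$. Let $x^*$ be a point of $\mathcal Z$ nearest to $z$. If $\mathcal U$ is small, then $x^*\in\mathcal B$. Assumption 4.2 gives $x^*-z=O(\theta)$.

Put $y^*=F(x^*)$ and $f=G(x^*)-y^*$. Then $p^*=(x^*,y^*)$ is nonnegative and complementary, and $(x^*,y^*+f)$ satisfies the equation in (14). Moreover,

$$f=O(\|z-\hat z\|^2+\theta^2)=O(\eta\theta/C).$$

For $C$ large enough, therefore, $\|f\|\le\sqrt\tau\,\eta\theta/8$. Also $G(z)-y^*=O(\theta)$, so Lemma 3.4 applies with $K=O(1)$.

Since $\alpha_k\le1/2$, every iterate of the run, including the last, has $\nu_k>\eta/2$. So the condition on $f$ in Lemma 3.4 holds throughout. Lemmas 3.2 and 3.4 now give the iteration bound and $x-z=O(\theta)$.

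It remains to estimate the residual. Let $p=(x,y)$ be the last iterate and $\nu\le\eta$ its parameter. Since $p\in\mathcal A_\nu$ and $G(x^0)=y^*+O(\theta)$,

$$G(x)=y-\nu\big(y^0-G(x^0)\big)=y-\nu(y^0-y^*)+O(\nu\theta).$$

Fix an index $i$, and recall that $(v_t)_i=t_i-\nu t_i^0$. If $x_i$ is major, then $x_i=s_i$ and $G_i(x)=(v_t)_i+O(\nu\theta)$. If $y_i$ is major, then $x_i^0$ and $y_i^0-y_i^*$ are $O(\theta)$, so $x_i=(v_t)_i+O(\nu\theta)$ and $G_i(x)=s_i+O(\nu\theta)$. In both cases,

$$\min(x_i,G_i(x))=\min(s_i,(v_t)_i)+O(\nu\theta). \tag{16}$$

In both cases we also have $s_i-s_i^0=O(\theta)$, because $x-x^*$ and $G(x)-y^*$ are $O(\theta)$.

By Lemma 3.4, $t_i^0$ and $\sqrt{w_i}$ are $O(s_i^0)$. Membership in $\mathcal N(\nu)$ gives $\sqrt{w_i}\,|b_i-1|\le\theta$. Hence

$$s_i(v_t)_i=\nu\big[w_i(b_i-1)+t_i^0(s_i^0-s_i)\big]=O\big(\nu\theta(s_i+\theta)\big). \tag{17}$$

If $s_i\ge\sqrt\nu\,\theta$, then (17) gives $|\min(s_i,(v_t)_i)|\le|(v_t)_i|=O(\sqrt\nu\,\theta)$. If $s_i<\sqrt\nu\,\theta$, then $t_i^0=O(s_i^0)=O(\theta)$, and the minimum lies between $-\nu t_i^0$ and $\sqrt\nu\,\theta$. By (16), $\rho_G(x)=O(\sqrt\eta\,\theta)$.

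Finally, suppose that $\bar z+F(\bar z)>0$. If $\mathcal U$ is small, then $\theta$ is small and each $s_i=s_i^*+O(\theta)$ is bounded away from zero. So (16) and (17) give $\rho_G(x)=O(\eta\theta)$. We finish by taking $C$ large enough to cover all the implied constants. □

**Theorem 4.5** *Let Assumptions 4.1–4.2 hold, and let $C$ be as in Lemma 4.4. Consider one of the following.*

1. *Algorithm 2, with either $\lambda<1$ and any $\omega>0$, or $\lambda=1$ and $\omega\ge C$. Put $q=1+\lambda/2$, or $q=1+\lambda$ if $\bar z+F(\bar z)>0$.*
2. *Algorithm 3, with $\eta\le1/(5C^3)$. Put $q=2$.*

*If $z^0\ge0$ is close enough to $\bar z$, then the algorithm is well defined. It either stops at a solution $z^\infty$ or converges to one with Q-order at least $q$. Moreover, $\|z^\infty-z^0\|=O(\operatorname{dist}(z^0,\mathcal Z))$. As $\epsilon\to0$, reaching $\rho_j\le\epsilon$ takes $O(\log\log(1/\epsilon))$ evaluations of $F$ and $F'$, and $O(\log(1/\epsilon))$ iterations of Algorithm 1 in total.*

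**Proof** We first show that, for $z^j$ near $\bar z$, step $j$ takes $O(\log(1/\rho_j))$ inner iterations and satisfies

$$\|z^{j+1}-z^j\|\le2C\rho_j,\qquad\rho_{j+1}=O(\rho_j^q). \tag{18}$$

Since $\rho_j=O(\|z^j-\bar z\|)$, we may assume that all nonnegative points within $2C\rho_j$ of $z^j$ lie in $\mathcal U$. At such points $\rho_F\le\rho_G+O(\rho_j^2)$.

In Algorithm 2 we have $z=\hat z$ and $\theta=\rho_j$. Condition (15) becomes $C\rho_j\le\omega\rho_j^\lambda$. This inequality and $\eta<1$ both hold when $\rho_j$ is small. So Lemma 4.4 gives the claim.

In Algorithm 3 we show by induction that each run satisfies (15) and at least halves $\rho_G$. If the earlier runs did so, then $\theta\le\rho_j$ and $\|z-z^j\|\le2C\rho_j$. A further run takes place only if $\theta>\rho_j^2/\eta^2$. In that case

$$C\big(\|z-z^j\|^2+\theta^2\big)\le5C^3\rho_j^2\le\rho_j^2/\eta<\eta\theta .$$

So Lemma 4.4 applies, and $C\sqrt\eta<1/2$ completes the induction. The loop ends after $O(\log(1/\rho_j))$ runs of bounded length, with $\rho_G(z)\le\rho_j^2/\eta^2$. This proves the claim for Algorithm 3.

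Now choose a neighborhood of $\bar z$ on which (18) holds and implies

$$\rho_{j+1}\le\rho_j^{(1+q)/2}\le\rho_j/2 .$$

While the iterates remain there, their total movement is at most $4C\rho_0=O(\operatorname{dist}(z^0,\mathcal Z))$. If $z^0$ is close enough to $\bar z$, they therefore never leave it, and they converge to some $z^\infty\in\mathcal Z$. Since $\rho_F$ is Lipschitz continuous on $\mathcal B$,

$$\|z^{j+1}-z^\infty\|\le4C\rho_{j+1}=O(\rho_j^q)=O(\|z^j-z^\infty\|^q).$$

The numbers $\log(1/\rho_j)$ grow at least geometrically. Hence $O(\log\log(1/\epsilon))$ of them are below $\log(1/\epsilon)$, and their sum is $O(\log(1/\epsilon))$. □

## 5 Summary and Conclusions

Convergence from an arbitrary starting point does not ensure that an infeasible interior-point algorithm stays near that point. For solvable monotone linear problems, it is enough to reduce the products and the residual in the same proportion. The path then stays within $\chi+1$ times the distance from the start to the solution set, and no constant below $(\chi-3)/4$ is possible. Algorithm 1 converges linearly from every positive start, and with a narrow enough neighborhood it obeys the same bound with constant $2\chi+1$.

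With the perturbation (13), the estimates on $x$ no longer depend on the matrix, so they apply uniformly to a sequence of linearized problems. Under monotonicity, smoothness and a local error bound, this yields fast local convergence without adding any term to the subproblem. Algorithm 2 attains every order below 3/2 without knowledge of problem constants. Order 3/2 itself, and the quadratic order of Algorithm 3, require a parameter beyond a problem-dependent threshold. These orders count linearizations, while the total number of factorizations is $O(\log(1/\epsilon))$.

Condition (15) bounds the inner tolerance from below. Example 4.3 shows why some such restriction is needed: a subproblem may have no solution, although a truncated, warm-started run on it produces a good step.
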